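# Safe and Complete Planning through an Unknown Payload: Decentralized Adaptive Control with Privately Known Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ robots carrying a rigid payload in $SE(3)$ among obstacles, each of which may be known to only one robot. The robots exchange no messages, and do not know the payload's inertia, their attachment points, or $N$. As in the work of Culbertson, Slotine and Schwager, they can apply arbitrary wrenches, and they share a clock and an exact measurement of the payload's pose and velocity.

In this setting adaptation works against coordination, because a teammate's steady push is learned as load and cancelled. We remove the conflict by placing private information on torque pulses that are orthogonal to the effect of every parameter error along the plan. From a safe initial plan, our controller respects every private constraint at all times, under any locally square-integrable disturbance. If the disturbance has finite energy, the payload tracks the plan asymptotically, and the plan approaches the stationary set of the sum of the robots' private costs.

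This yields a complete sensor-based planner for static obstacles in a known bounded workspace. Under finite-energy disturbances, the payload converges to the goal without collision whenever a path of clearance $\delta>0$ exists. The search time is polynomial in $1/\delta$ and, at fixed load and disturbance per robot, independent of $N$. Finally, we show that identical deterministic robots can compute, in the limit, a function of their label counts through an unknown payload if and only if it depends only on the proportions of the labels.

## I. Introduction

Two people carrying a sofa see different parts of the room. Each keeps the other clear of the walls, often without speaking and without having weighed the sofa. Robot teams need the same ability, since a payload large enough to require a team also blocks its members' views.

Culbertson, Slotine and Schwager [1] showed how a team can make an unknown payload follow a given trajectory. They closed by asking how agents could use the object's motion to avoid obstacles that they cannot see themselves. They also asked how their architecture relates to quorum sensing and networked control. We answer both questions under their sensing and actuation assumptions.

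The difficulty is that an unexpected motion has two explanations. It may be a parameter error, which should be cancelled, or a teammate's warning, which should be obeyed. Our starting point is the observation in [1] that the motion responds to the *average* of the agents' inertial parameter errors. There, this prevents identification. Here, it lets the payload average the agents' private gradients.

Each agent multiplies the gradient of its cost by a common pulse and applies the result as a torque. All agents correlate the measured motion with the same pulse to update a common plan. With this pairing, the private costs enter the Lyapunov function just as parameter errors do. We need no measurement of force or acceleration, no separation of time scales, and no lower bound on the gains.

We prove three main results.

1. **Safe team optimization (Theorem 1).** From a safe initial plan, all private constraints hold at all times, including while the payload is being learned. Under finite-energy disturbances, the tracking error and the gradient of the team cost tend to zero.
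2. **Complete navigation (Theorem 3).** Among static obstacles in a bounded workspace, under finite-energy disturbances, the team reaches any goal joined to the start by a path of positive clearance. The planner rests on a vote held through the payload, in which one agent can veto any number of others (Theorem 2).
3. **The limit of this form of communication (Theorem 4).** Identical deterministic agents can learn the exact proportions of finitely many private labels, and nothing more about their counts.

## II. Prior Work

Our tracking and adaptation laws are those of [1], which build on the Slotine–Li controller [2]. In [1] the trajectory is given to every agent. In [3], [4], followers infer the intent of one leader from the payload, so information about the route has a single source.

The closest works let several agents hold private obstacles. Losey et al. [5] alternate speaker and listener roles. They match a centralized team in the limit of infinitely fast alternation, provided that agents observe each other's actions and that an action can encode an agent's entire observation. Bujarbaruah et al. [6] treat two robots that estimate each other's inputs from a model, and evaluate their method numerically. Nguyen et al. [7] infer constraints from other agents' safety-filtered actions.

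Most recently, Kashiri et al. [8] treat many followers in the plane. A leader that measures acceleration, and knows the payload, the team size and all grip offsets, recovers disk obstacles at a fixed pose from the total wrench. We know of no earlier guarantee of safety with convergence to a team optimum, or of completeness, when several agents hold private obstacles and only the motion of an unknown payload is measured.

Several of our ingredients are classical. Time-varying feedback can pass information through a plant [9], parallel inverters coordinate through superimposed signals [10], and extremum seeking extracts gradients by demodulation [11]. We use a barrier Lyapunov function [12], a reference adjusted online as in reference governors [13], and grid search with refinement [14]. Theorem 4 is a mechanical counterpart of a result on anonymous networks [15]. What is new is a coupling of signalling and adaptation that has an exact energy balance and keeps the two distinguishable.

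## III. Problem Statement

A rigid body has pose $q=(x,R)\in\mathbb R^3\times SO(3)$, which we identify with $SE(3)$. Here $x$ is the position of a measurement point on the body. We write $\dot q=(\dot x,\omega)\in\mathbb R^6$, where $\dot R=\omega^\times R$. Agent $i$ is rigidly attached at the body-frame offset $r_i$ from the measurement point and can apply any wrench $\tau_i$.

The agents share a clock and measure $(q,\dot q)$ exactly. They do not know the body's parameters, the offsets, or $N$. They exchange no messages and do not observe each other's wrenches. The common measurement needs no radio if each agent can localize itself exactly in a shared frame, since the body's rigid displacement from its initial pose can then serve as $q$.

For poses $q=(x,R)$ and $p=(y,Q)$, let

$$E(q,p)=\tfrac12|x-y|^2+\tfrac14\|R-Q\|_F^2,\qquad \operatorname{dist}(q,p)=\sqrt{2E(q,p)}. \tag{1}$$

Then $\operatorname{dist}$ is a metric. Agent $i$ has a private closed set $O_i\subset SE(3)$ of forbidden poses. We take $O_i$ to be expressed in the frame of the common measurement, and do not model the perception that produces it.

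A *plan* is a point $z$ of $\mathcal Z=\mathbb R^\nu$ or $\mathcal Z=SE(3)\times\mathbb R^{\nu-6}$, with velocity $\dot z\in\mathbb R^\nu$. It specifies a reference $q_d(t,z)$, a size $h(z)\in(0,1]$, and the tube

$$\mathcal T(t,z)=\{q:E(q,q_d(t,z))<h(z)\}.$$

The maps $q_d$ and $h$ are known to all agents. We write the velocity of $t\mapsto q_d(t,z(t))$ as $v_d(t,z)+G(t,z)\dot z$.

**Assumption 1.** The maps $q_d$ and $h$ are smooth. For $z$ in any compact set, $G$, $v_d$ and the first two derivatives of $v_d$ are bounded uniformly in $t\ge0$.

**Assumption 2.** Agent $i$ privately holds an open set $\mathcal Z_i\subset\mathcal Z$ of acceptable plans and a $C^2$ cost $f_i:\mathcal Z_i\to[0,\infty)$ with compact sublevel sets. The agents start from a common plan $z(0)\in\bigcap_i\mathcal Z_i$, and $q(0)\in\mathcal T(0,z(0))$.

To avoid $O_i$, agent $i$ accepts only plans whose tubes miss it. For example, $z$ may consist of a set point and a tube size, with $f_i$ an attraction to the goal plus a smooth barrier. It may also list the Fourier coefficients of a periodic route. We assume no convexity.

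**Problem 1.** Keep $z$ in every $\mathcal Z_i$ and $q$ in $\mathcal T(t,z)$ at all times. Make $q$ track $q_d(t,z)$, and drive $z$ to the stationary set of $f=\frac1N\sum_i f_i$.

Stationarity does not ensure that a goal is reached, so we also pose a global problem.

**Problem 2.** The agents know a compact workspace $\mathcal K\subset SE(3)$, a goal $q_g\in\mathcal K$ and a sensing range $\ell\in(0,\infty]$. The body starts at rest at $q_0\in\mathcal K$, and a ball of known radius about $q_0$ misses $O=\bigcup_iO_i$. At each time, agent $i$ sees the part of $O_i$ within distance $\ell$ of $q(t)$. Keep $q\notin O$ at all times, and achieve $q\to q_g$ whenever a path in $\mathcal K\setminus O$ joins $q_0$ to $q_g$.

## IV. Preliminaries

We write $\langle\cdot\rangle$ for the average over agents. Gradients are defined by $\frac{d}{dt}U(z)=\nabla U^T\dot z$, and likewise for functions of $q$. The plain letter $C$ denotes a constant that may change from line to line.

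Let $\mathbb P_a(X)=\frac12(X-X^T)$, and let $(\cdot)^\vee$ be the inverse of $(\cdot)^\times$. The pose error is

$$e(q,p)=\big(x-y,\ \mathbb P_a(RQ^T)^\vee\big)\in\mathbb R^6 .$$

The Appendix verifies that

$$\dot E=e^T(\dot q-\dot p),\qquad |\dot e|\le C\big(|\dot q-\dot p|+|\dot p|\sqrt E\big), \tag{2}$$

$$|e|^2\le 2E,\qquad\text{and}\qquad E\le|e|^2\ \text{ if }E\le1. \tag{3}$$

## V. Equations of Motion

The body obeys

$$\mathbf H(q)\ddot q+\mathbf C(q,\dot q)\dot q+g(q)=\sum_{i=1}^N\mathbf M(q,r_i)\tau_i+d(t). \tag{4}$$

The term $g$ consists of gravity and an unknown constant wrench $w$, and $d$ is an unknown disturbance. Let $m$ be the mass and $J$ the world-frame inertia about the measurement point. Let $\mu=mRr_p$, where $r_p$ is the offset of that point from the center of mass. Then

$$\mathbf H=\begin{bmatrix}mI&\mu^\times\\-\mu^\times&J\end{bmatrix},\quad
\mathbf C=\begin{bmatrix}0&\omega^\times\mu^\times\\-\omega^\times\mu^\times&\omega^\times J-(\mu^\times\dot x)^\times\end{bmatrix},\quad
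\mathbf M(q,r)=\begin{bmatrix}I&0\\(Rr)^\times&I\end{bmatrix}.$$

We use three facts from [1]. First, $\mathbf H$ is positive definite and $\dot{\mathbf H}-2\mathbf C$ is skew-symmetric. Second,

$$\mathbf H\ddot q_r+\mathbf C\dot q_r+g=Y(R,\dot q,\dot q_r,\ddot q_r)\,o \tag{5}$$

for a known polynomial matrix $Y$. The vector $o\in\mathbb R^{16}$ lists the ten inertial parameters and, in our model, $w$. Third, for an estimate $\hat r=r+\tilde r$ and a wrench $F$ with force part $F^{\rm f}$,

$$\mathbf M(q,r)\mathbf M(q,\hat r)^{-1}F=F+Y_g(F,R)\tilde r,\qquad Y_g(F,R)\tilde r=(0,\ F^{\rm f}\times R\tilde r). \tag{6}$$

In particular, an error in $\hat r$ does not distort a pure torque.

A bar denotes division by $N$, as in $\bar{\mathbf H}$, $\bar o$ and $\bar d$. We measure the *load per agent* by a number $L$ that bounds $|\bar o|$, $\|\bar{\mathbf H}^{-1}\|$ and $\langle|r_i|^2\rangle$. The agents do not know $L$. It serves only to describe our constants.

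## VI. Decentralized Adaptive Optimization

### A. Why Steady Pushes Fail

A natural first attempt is to add a repulsive force to each agent's adaptive controller. The following observation applies to every time-invariant design of this kind.

**Proposition 1.** Let $d=0$, and let all agents run one law
$$\dot\xi_i=\alpha(\xi_i,q,\dot q,O_i),\qquad \tau_i=\beta(\xi_i,q,\dot q,O_i).$$
Suppose that a team containing an agent with $O_i=\emptyset$ has an equilibrium at the pose $p$. Then a team with no obstacles at all has an equilibrium at $p$, for some value of $w$.

*Proof.* Give every agent of the second team the equilibrium state $\xi$ of that agent. Then $\alpha(\xi,p,0,\emptyset)=0$. Choose $w$ so that $g(p)=\sum_i\mathbf M(p,r_i)\beta(\xi,p,0,\emptyset)$. ∎

Thus agents that can rest short of the goal for a teammate's obstacle can also deadlock there when no obstacle exists. We will use time variation to separate the two cases.

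### B. Composite Error and Tube Barrier

From now on, $E$ and $e$ are evaluated at $(q,q_d(t,z))$. For $\lambda>0$, define

$$\dot q_r=v_d(t,z)-\lambda e,\qquad s=\dot q-\dot q_r . \tag{7}$$

This is the composite error of [1] for a frozen plan. We leave the term $G\dot z$ out of $\dot q_r$ so that $\ddot q_r$ will not involve the body's acceleration.

Inside the tube, let $B=E/(h-E)$. Then $E\le E/h\le B$, and

$$\nabla_qB=\frac{(1+B)^2}{h}\,e,\qquad \nabla_zB=-\frac{(1+B)^2}{h}\Big(G^Te+\frac Eh\nabla h\Big). \tag{8}$$

By (2), $\partial_tB=-\nabla_qB^Tv_d$. By (3), $\nabla_qB^Te\ge(1+B)^2E/h\ge B$. Since $\dot q-v_d=s-\lambda e$, we obtain

$$\dot B\le\nabla_qB^Ts+\nabla_zB^T\dot z-\lambda B. \tag{9}$$

### C. Pulses Orthogonal to the Load

All private information will travel as torque about one fixed axis. Let $k=(0,0,0,0,0,1)^T$. Divide time into slots $I_n=[n,n+1]$, write $z_n=z(n)$, and let $\|\cdot\|_n$ be the norm of $L^2(I_n)$.

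On $I_n$, let $R^n(t)$ and $v^n(t)$ be the attitude and velocity of the frozen reference $q_d(t,z_n)$. Put $Y^n=Y(R^n,v^n,v^n,\dot v^n)$. Let $\mathcal L_n\subset L^2(I_n)$ be the span of the functions

$$k^TY^na\quad\text{and}\quad k^TY_g(Y^na,R^n)\,b,\qquad a\in\mathbb R^{16},\ b\in\mathbb R^3 .$$

These are the torques that constant parameter errors can cause along the frozen reference. By bilinearity, $\dim\mathcal L_n\le16+48=64$, whatever the size of the team.

The span of $\sin(j\pi(t-n))$, $1\le j\le64+\nu$, therefore contains $\nu$ orthonormal functions that are orthogonal to $\mathcal L_n$. At time $n$, every agent selects such functions by the same rule and stacks them into $c(t)\in\mathbb R^\nu$. Then

$$c(n)=c(n+1)=0,\qquad\int_{I_n}cc^T=I,\qquad\int_{I_n}c\,\varphi=0\quad(\varphi\in\mathcal L_n), \tag{10}$$

and $|c|$ and $|\dot c|$ are bounded in terms of $\nu$. If the frozen reference is at rest, $\mathcal L_n$ contains only constants, and one can simply take $c_j=\sqrt2\sin(2\pi jt)$.

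### D. Control Law and Energy Balance

Fix positive definite gains $K_D,\Gamma_o,\Gamma_r$, and let $\kappa$ be the least eigenvalue of $K_D$. Fix amplitudes $\gamma_n\in(0,1]$. On $I_n$, agent $i$ runs

$$\dot z=\gamma_n\,c\,k^Ts, \tag{11}$$

$$F_i=Y\hat o_i-K_Ds-\nabla_qB-\gamma_n\,k\,c^T\big(\nabla_zB+\nabla f_i(z)\big),\qquad\tau_i=\mathbf M(q,\hat r_i)^{-1}F_i, \tag{12}$$

$$\dot{\hat o}_i=-\Gamma_oY^Ts,\qquad\dot{\hat r}_i=-\Gamma_rY_g(F_i,R)^Ts. \tag{13}$$

Equation (11) involves only common signals, so all agents' copies of $z$ agree. The private cost appears only in the scalar torque $\gamma_nc^T\nabla f_i$. We allow $\nu=0$, in which case there is no plan variable, cost or pulse.

Let $\tilde o_i=\hat o_i-\bar o$ and $\tilde r_i=\hat r_i-r_i$. Dividing (4) by $N$ and using (5) and (6) gives

$$\bar{\mathbf H}\dot s+\bar{\mathbf C}s=Y\langle\tilde o_i\rangle+\langle Y_g(F_i,R)\tilde r_i\rangle-K_Ds-\nabla_qB-\gamma_nkc^T(\nabla_zB+\nabla f)+\bar d. \tag{14}$$

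Consider the nonnegative function

$$V=\tfrac12s^T\bar{\mathbf H}s+B+f(z)+\tfrac12\big\langle\tilde o_i^T\Gamma_o^{-1}\tilde o_i+\tilde r_i^T\Gamma_r^{-1}\tilde r_i\big\rangle. \tag{15}$$

For $A\ge0$, let $\mathcal Z^A=\{z\in\bigcap_i\mathcal Z_i:f(z)\le A\}$. This set is closed in $\bigcap_i\{f_i\le NA\}$, and is therefore compact.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $d$ be locally square-integrable. Then the closed loop has a unique solution on $[0,\infty)$. It satisfies $z\in\bigcap_i\mathcal Z_i$ and $q\in\mathcal T(t,z)$ at all times, and almost everywhere

$$\dot V\le-\frac\kappa2|s|^2-\lambda B+\frac{|\bar d|^2}{2\kappa}. \tag{16}$$

*Proof.* On each slot, the equations are locally Lipschitz in the state on the open set where $z\in\bigcap_i\mathcal Z_i$ and $E<h$, with bounds integrable in time. A unique maximal solution therefore exists in this set.

By skew-symmetry, the derivative of the first term of $V$ is $s^T$ times the right side of (14). By (11), the pulse term contributes

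$$-\gamma_n\,s^Tk\,c^T(\nabla_zB+\nabla f)=-\dot z^T(\nabla_zB+\nabla f).$$

This cancels $\frac d{dt}f(z)$ and the second term of (9). The contribution $-s^T\nabla_qB$ cancels the first term of (9), and (13) cancels the parameter errors. Hence $\dot V\le-\kappa|s|^2-\lambda B+s^T\bar d$, which gives (16).

On any bounded time interval, (16) gives $V\le A$ for some $A$. Then $z\in\mathcal Z^A$ and $E/h\le A/(1+A)$, while $\dot q$ and the estimates are bounded. The solution stays in a compact subset of its domain, so it extends to all times. ∎

### E. Recovering the Team Gradient

Lemma 1 holds for any bounded pulse. The next lemma uses (10) to show that adaptation cannot hide a nonzero team gradient. Write $\nabla B=(\nabla_qB,\nabla_zB)$.

**Lemma 2.** If $V\le A$ on $I_n$, then

$$\gamma_n|\nabla f(z_n)|\le C\big(\|s\|_n+\|\sqrt E\|_n+\|\nabla B\|_n+\|\bar d\|_n\big). \tag{17}$$

The constant depends only on $A$, $L$, $\nu$, the gains $\lambda,K_D,\Gamma_o,\Gamma_r$, the bounds of Assumption 1 on $\mathcal Z^A$, and a bound on the second derivatives of $f$ on $\mathcal Z^A$. It does not otherwise depend on $N$ or $h$.

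*Proof.* Let $\eta$ be the sum in parentheses in (17), and write $\varphi\approx\psi$ if $\|\varphi-\psi\|_n\le C\eta$. Since $V\le A$, the quantities $|s|$, $\langle|\tilde o_i|^2\rangle$, $\langle|\hat o_i|^2\rangle$ and $\langle|\tilde r_i|^2\rangle$ are at most $C$.

*Step 1: the regressor is close to its frozen value.* We have $|\dot z|\le C|s|$. Hence a function of $z$ with bounded gradient on $\mathcal Z^A$ changes by at most $C\|s\|_n$ during the slot. This applies to $\nabla f$. For each fixed $t$, it also applies to $v_d$, to $\partial_tv_d$ and to the reference attitude.

Equations (2) and (3) give $|e|+|\dot e|\le C(|s|+\sqrt E)$. Moreover,

$$\dot q_r=v_d-\lambda e,\qquad\dot q=\dot q_r+s,\qquad\ddot q_r=\partial_tv_d+(D_zv_d)\dot z-\lambda\dot e .$$

Thus $(R,\dot q,\dot q_r,\ddot q_r)$ is bounded, and differs from $(R^n,v^n,v^n,\dot v^n)$ by at most $C(|s|+\sqrt E+\|s\|_n)$. Since $Y$ is polynomial, it is bounded, and

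$$Y\approx Y^n,\qquad R\approx R^n,\qquad\nabla f(z)\approx\nabla f(z_n).$$

*Step 2: the parameter errors act almost within $\mathcal L_n$.* The pulse has no force part, so

$$Y_g(F_i,R)=Y_g(Y\hat o_i-K_Ds-\nabla_qB,\ R).$$

From (13) and the bound on $s$,

$$|\dot{\hat o}_i|\le C|s|,\qquad|\dot{\hat r}_i|\le C\big((1+|\hat o_i|)|s|+|\nabla_qB|\big).$$

Let $P=\langle\tilde r_i\hat o_i^T\rangle$. By Cauchy–Schwarz, $\|P\|\le C$ and $\|\dot P\|\le C(|s|+|\nabla_qB|)$. So $P$ and $\langle\tilde o_i\rangle$ stay within $C\eta$ of their values at time $n$. Now

$$\langle Y_g(F_i,R)\tilde r_i\rangle=\langle Y_g(Y\hat o_i,R)\tilde r_i\rangle-Y_g(K_Ds+\nabla_qB,R)\langle\tilde r_i\rangle .$$

The last term is $\approx0$. The first is a fixed trilinear function of the bounded matrices $Y$, $R$ and $P$. Therefore

$$k^T\big(Y\langle\tilde o_i\rangle+\langle Y_g(F_i,R)\tilde r_i\rangle\big)\approx k^TY^n\langle\tilde o_i(n)\rangle+\big\langle k^TY_g(Y^n\hat o_i(n),R^n)\tilde r_i(n)\big\rangle ,$$

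and the right side belongs to $\mathcal L_n$.

*Step 3: demodulation.* Multiply (14) by $ck^T$ and integrate over $I_n$. Since $c$ vanishes at both ends, the left side becomes

$$\int_{I_n}\Big(ck^T\bar{\mathbf C}-\frac d{dt}\big(ck^T\bar{\mathbf H}\big)\Big)s,$$

which has norm at most $C\|s\|_n$. On the right side, the parameter errors contribute at most $C\eta$, by Step 2 and (10). The terms in $K_Ds$, $\nabla B$ and $\bar d$ also contribute at most $C\eta$. The remaining term is $-\gamma_n\int_{I_n}cc^T\nabla f(z)$. By Step 1 and (10), it lies within $C\eta$ of $-\gamma_n\nabla f(z_n)$. This proves (17). ∎

We can now solve Problem 1.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let the agents run (11)–(13) from any initial estimates.

(a) *Safety.* For every locally square-integrable $d$, we have $z(t)\in\bigcap_i\mathcal Z_i$ and $q(t)\in\mathcal T(t,z(t))$ for all $t\ge0$.

Suppose further that $d\in L^2[0,\infty)$, and let $A=V(0)+\|\bar d\|_{L^2}^2/(2\kappa)$.

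(b) *Tracking.* The velocity, estimates and wrenches are bounded. Moreover $\operatorname{dist}(q,q_d(t,z))\to0$ and $\dot q-v_d\to0$.

(c) *Stationarity.* We have

$$\sum_{n\ge0}\gamma_n^2\,|\nabla f(z_n)|^2\le C, \tag{18}$$

where $C$ depends only on the quantities in Lemma 2 and on bounds for $1/h$ and $\nabla h$ on $\mathcal Z^A$. If $\sum_n\gamma_n^2=\infty$, then $\nabla f(z(t))\to0$. If in addition $f$ has only one stationary point, then $z(t)$ converges to the minimizer of $f$.

*Proof.* Part (a) is Lemma 1. For $d\in L^2$, (16) gives

$$V\le A,\qquad\int_0^\infty\Big(\frac\kappa2|s|^2+\lambda B\Big)\,dt\le A. \tag{19}$$

Thus $z$ stays in $\mathcal Z^A$, where $1/h$, $\nabla h$ and all $\nabla f_i$ are bounded. By (3) and (8), $|\nabla B|\le C\sqrt B$. With Step 1 of Lemma 2, this bounds $\dot q$ and every term of (12).

By (14), $\dot s$ is the sum of a bounded function and an $L^2$ function, so $s$ is uniformly continuous. Barbalat's lemma gives $s\to0$. Similarly, $E\le B$ is integrable and $\dot E$ is bounded, so $E\to0$. Finally $\dot q-v_d=s-\lambda e\to0$. This proves (b).

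Squaring (17), summing over $n$ and using (19) gives (18). Now let $\sum_n\gamma_n^2=\infty$, and put $u_n=|\nabla f(z_n)|$. Then $\liminf u_n=0$, and $|u_{n+1}-u_n|\le C\gamma_n\|s\|_n$ by (11).

Fix $\epsilon>0$. If $u_n>\epsilon$, let $n'>n$ be the first index with $u_{n'}\le\epsilon$. Then

$$u_n\le\epsilon+C\sum_{j=n}^{n'-1}\gamma_j\|s\|_j\le\epsilon+\frac C\epsilon\sum_{j\ge n}\gamma_ju_j\|s\|_j .$$

The last sum tends to zero as $n\to\infty$, by (18), (19) and Cauchy–Schwarz. Hence $u_n\to0$. The variation of $\nabla f(z)$ within a slot also tends to zero, so $\nabla f(z(t))\to0$.

Every limit point of $z(t)$ in the compact set $\mathcal Z^A$ is thus stationary. Since $f$ attains its minimum on the open set $\bigcap_i\mathcal Z_i$, a unique stationary point is the minimizer. ∎

With $\gamma_n=1$, (18) gives $\min_{n<T}|\nabla f(z_n)|^2\le C/T$. This is the order of the standard bound for gradient descent run by a central computer that knows every $f_i$.

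The private torques can also be made arbitrarily small. The number $A$ does not depend on the amplitudes, so agent $i$'s private torque is at most $C\gamma_n\max_{\mathcal Z^A}|\nabla f_i|$. With $\gamma_n=\gamma_0(n+1)^{-1/2}$, it is at most a constant times $\gamma_0$ and fades to zero, while all conclusions of Theorem 1 remain valid.

## VII. Complete Navigation

We now turn to Problem 2. In this section the tube size $h$ is constant during each phase of the algorithm, and the estimates start at zero.

### A. Voting through the Payload

Fix any radius $\rho>0$. To perform a *reset*, the agents hold the reference at rest and run the controller with $\nu=0$. They wait one unit of time, and then continue until the first time that $|s|^2+B\le\frac17$. Each agent then projects $\hat o_i$ and $\hat r_i$ onto the ball of radius $\rho$ about the origin. The stopping condition involves only common signals, so all agents finish together.

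A *vote of length $T$* is a reset followed by $T$ slots. During these slots the reference stays at rest, $\gamma_n=1$, and the plan is a scalar $z$ that starts at $0$ and affects neither the reference nor the tube. The agents use

$$f_i(z)=\begin{cases}\frac12(z-2)^2\ \text{ on }\mathbb R,&\text{if agent }i\text{ consents},\\[2pt]\frac12(z-2)^2+\dfrac1{1-z}\ \text{ on }(-\infty,1),&\text{if agent }i\text{ objects}.\end{cases}$$

The vote *passes* if $z$ reaches $1$ during the $T$ slots. All agents see the same outcome.

A reset may instead be followed by a *halving*, which replaces $h$ by $h/4$ and so halves the tube's radius. Before the halving, $B\le\frac17$ gives $E/h\le\frac18$. After it, we therefore have $B\le1$. Since $f(0)\le3$, both uses of a reset leave

$$V\le A_0, \tag{20}$$

where $A_0$ depends only on $L$, $\rho$ and the gains. We take $A_0$ large enough to bound $V(0)$ as well.

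**Theorem 2.** If any agent objects, the vote does not pass, for every locally square-integrable disturbance. If no agent objects and $\int|\bar d|^2\le D$ over the $T$ slots, the vote passes whenever $T>C_0/h$. The constant $C_0$ depends only on $L$, $D$, $\rho$ and the gains.

*Proof.* If an agent objects, Lemma 1 gives $z<1$ throughout.

Suppose that no agent objects and the vote fails. Then $|f'(z_n)|=2-z_n>1$ in each of the $T$ slots. By (16) and (20), the bounds (19) hold over these slots with $A=A_0+D/(2\kappa)$. Here $v_d=0$, $G=0$, $\nabla_zB=0$ and $f''=1$. By (3) and (8),

$$|\nabla B|^2\le2(1+A)^4B/h .$$

Squaring (17) and summing over the slots gives $T\le C_0/h$. ∎

A disturbance can therefore cause a free route to be refused. It can never cause a blocked route to be accepted.

### B. Search

Choose $\varepsilon_0\le\min(1,\ell/4)$ so that the ball of radius $\varepsilon_0$ about $q_0$ misses $O$. At level $j=0,1,2,\dots$, set $\varepsilon=2^{-j}\varepsilon_0$ and $h=\varepsilon^2/2$. The tube is then the open ball of radius $\varepsilon$ about the reference.

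All agents construct the same graph. Its vertices are $q_0$, $q_g$ and a maximal $\varepsilon$-separated subset of $\mathcal K$. Two vertices are adjacent if their distance is at most $2\varepsilon$. Since $SE(3)$ has dimension six, a volume comparison shows that the graph has $O(\varepsilon^{-6})$ vertices and bounded degree.

The *segment* from a vertex $p$ to a neighbor $p'$ interpolates the position linearly and the attitude along a shortest rotation. It stays within distance $2\varepsilon$ of $p$. The team runs a depth-first search from $q_0$, as follows.

1. At $p$, it takes the unvisited neighbors $p'$ in a fixed order. For each, it holds a vote of length $\lceil(j+1)\varepsilon^{-2}\rceil$. Agent $i$ objects if $O_i$ meets the open $\varepsilon$-neighborhood of the segment.
2. If the vote passes, the reference travels along the segment to $p'$ in unit time, starting and stopping smoothly, with $\nu=0$. When a vertex has no neighbor left to try, the reference returns along the segment by which it first arrived.
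3. If the reference reaches $q_g$, it stays there. If the search ends at $q_0$, the team performs a reset and a halving, and begins level $j+1$.

The neighborhood tested in step 1 lies within $3\varepsilon$ of $p$, and hence within $4\varepsilon\le\ell$ of the body. Each agent can thus decide from what it sees.

**Theorem 3.** Consider this algorithm in the setting of Problem 2.

(a) For every locally square-integrable $d$, we have $q(t)\notin O$ for all $t\ge0$.

(b) Suppose that $\int_0^\infty|\bar d|^2\le D$, and that a path in $\mathcal K$ from $q_0$ to $q_g$ stays at distance at least $\delta\in(0,1]$ from $O$. Then the reference reaches $q_g$ by time $C\delta^{-8}\log(2/\delta)$, and $q\to q_g$, $\dot q\to0$. The constant depends only on $L$, $D$, $\mathcal K$, $\varepsilon_0$, $\rho$ and the gains. It does not depend on $N$ or on the obstacles.

(c) If $\ell=\infty$, a variant that holds all votes at $q_0$ satisfies (a) and (b) with the time bound $C\delta^{-6}\log(2/\delta)$.

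Since $O$ is closed, every path in $\mathcal K\setminus O$ has positive clearance. Theorem 3 therefore solves Problem 2.

*Proof.* (a) Each reset, vote and move lasts at least one unit of time, so the phases do not accumulate. Each phase starts inside its tube, and Lemma 1 keeps the body there. The tube is always either a ball about $q_0$ of radius at most $\varepsilon_0$, or a subset of a neighborhood whose vote passed. By Theorem 2, such a neighborhood misses every $O_i$.

(b) Between consecutive uses of (20), $V$ obeys (16), apart from a downward jump when a vote's cost is dropped. Hence the bounds (19) hold on each such interval, with $A=A_0+D/(2\kappa)$. After its first unit of time, a reset continues only while $|s|^2+B>\frac17$. Every reset therefore lasts at most $C$.

Let $j^*$ be the least level for which $j^*+1>2C_0$ and $\varepsilon\le\delta/4$. Suppose that the search reaches this level. By Theorem 2, every unopposed vote at this level passes.

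Consider the vertices within distance $\varepsilon$ of the given path. They include $q_0$ and $q_g$, and their closed $\varepsilon$-balls form a finite cover of the path. Since the path is connected, these vertices contain a chain from $q_0$ to $q_g$ whose consecutive balls intersect. Consecutive vertices of the chain are then adjacent.

Each vertex of the chain is at distance at least $\delta-\varepsilon\ge3\varepsilon$ from $O$, so no agent objects to any segment of the chain. The search cannot finish with one of these vertices while leaving its successor unvisited. It therefore reaches $q_g$.

Each level uses $O(\varepsilon^{-6})$ votes and moves, and so takes time at most $C(j+1)\varepsilon^{-8}$. Summing over $j\le j^*$ gives the time bound. Once the reference rests at $q_g$, Theorem 1(b) gives convergence.

(c) When $\ell=\infty$, the agents can judge every segment from $q_0$. They run the same search without moving the reference, keeping $h=\varepsilon_0^2/2$ and using votes of length $j+1$. Unopposed votes pass once $j+1>2C_0/\varepsilon_0^2$, and level $j$ takes time at most $C(j+1)\varepsilon^{-6}$. When a route is found at level $j$, the agents perform $j$ resets and halvings and then follow it. The arguments for (a) and (b) now apply without other changes. ∎

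The bound in (c) is within a logarithmic factor of the $O(\delta^{-6})$ collision checks that a central planner with the full map uses on the same grids. A larger team, at the same load per agent, does not increase it.

## VIII. What an Unknown Payload Can Communicate

We now make the analogy with quorum sensing precise. Suppose that agent $i$ holds a private label $a_i\in\{1,\dots,\nu\}$. Let $\mathbf n$ be the vector of label counts, and let $\Psi(\mathbf n)$ be a quantity that the team wishes to learn.

**Definition 1.** A *protocol* is a deterministic causal law, the same for all agents. It maps an agent's label and the history of $(t,q,\dot q)$ to a wrench and a guess. It *computes* $\Psi$ if the following holds for all team sizes, labels, payloads and attachment points, with $d=0$ and the body initially at rest at $q_0$. The closed loop has a solution on $[0,\infty)$, and along every such solution each agent's guess equals $\Psi(\mathbf n)$ from some time on.

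**Theorem 4.** Some protocol computes $\Psi$ if and only if $\Psi(\mathbf n)$ depends only on the proportions $\mathbf n/N$. In that case there is such a protocol that keeps the body in any prescribed tube about $q_0$ and tolerates every $d\in L^2$.

*Proof.* Suppose that a protocol computes $\Psi$, and take a solution with counts $\mathbf n$. Replace each agent by $l$ copies at the same attachment point, and replace $o$ by $lo$. Both sides of (4) are multiplied by $l$, so the same motion solves the new closed loop, with the same guesses. Hence $\Psi(l\mathbf n)=\Psi(\mathbf n)$. If $\mathbf n/N=\mathbf n'/N'$, then $N'\mathbf n=N\mathbf n'$, and so $\Psi(\mathbf n)=\Psi(\mathbf n')$.

Conversely, let $\pi=\mathbf n/N$. Apply Theorem 1 with $q_d\equiv q_0$, constant $h$, $\gamma_n=1$, and

$$f_i(z)=\tfrac12|z-\mathbf e_{a_i}|^2\quad\text{on }\mathbb R^\nu,$$

where $\mathbf e_a$ is the $a$-th basis vector. Then $\nabla f(z)=z-\pi$, and (18) gives $\sum_n|z_n-\pi|^2\le C$. The mean of $z_0,\dots,z_{T-1}$ is therefore within $\sqrt{C/T}$ of $\pi$.

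At each integer time $T\ge1$, every agent selects a rational probability vector of least common denominator within $T^{-1/4}$ of this mean, if there is one. It guesses the corresponding value of $\Psi$. For large $T$, the vector $\pi$ is a candidate. Only finitely many other probability vectors have denominator at most that of $\pi$, and each of them eventually ceases to be a candidate. The selection is thus eventually $\pi$. ∎

An unknown payload therefore lets a team sense any quorum defined as a fraction, including an exact tie. It does not let the team count itself.

One distinguished agent removes this last restriction. Suppose that exactly one agent carries a special mark, as the broadcasting agent of [1] could. Including the mark in its label gives a proportion equal to $1/N$. Every agent then learns $N$, and hence every function of the counts.

## IX. Concluding Remarks

We have shown that adapting to a payload and coordinating through it are compatible. Pairing the pulse torque with the plan update makes the team cost part of the Lyapunov function, which gives safety. Making the pulse orthogonal to the load prevents adaptation from absorbing the gradient, which gives convergence. Under the assumptions stated above, these two facts provide safe optimization, complete navigation, and an exact description of which functions of the label counts can be learned.

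The results have clear limits. Wrenches are not saturated, and a lone objector's torque grows with the number of consenting agents that it must balance. The measurement and the clock must be exactly common, since independent errors would let the copies of $z$ drift apart. Convergence is proved for finite-energy disturbances, and the model omits dry friction, which could mask small pulses. For nonconvex costs, Theorem 1 gives stationarity only. Our time bounds come from a plain grid search, and we have not tested the controller in simulation or on hardware. We regard robustness to independent sensor errors as the most useful next step.

## Appendix: Proofs of the Pose Error Properties

The translational parts of (2) and (3) are immediate. For the rotational parts, let $X=RQ^T$ have rotation angle $\theta$, and let $\dot Q=\zeta^\times Q$. The rotational parts of $E$ and $e$ satisfy

$$E_R=\tfrac12\operatorname{tr}(I-X)=1-\cos\theta,\qquad|e_R|^2=\sin^2\theta=(1+\cos\theta)E_R .$$

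This gives (3), because $E\le1$ implies $\cos\theta\ge0$. Next,

$$\dot X=\omega^\times X-X\zeta^\times=(\omega-\zeta)^\times X+\zeta^\times(X-I)-(X-I)\zeta^\times .$$

Taking traces and using $\operatorname{tr}(a^\times b^\times)=-2a^Tb$ gives $\dot E_R=e_R^T(\omega-\zeta)$. The bound on $\dot e$ follows from the same expression and $\|X-I\|_F=2\sqrt{E_R}$. This proves (2). ∎
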